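# Randomness Is Necessary for Attacks on Output Perturbation Sanitizers for Vector-valued Datasets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A curator holds one record for each of $n$ individuals and answers questions of the form "what is the sum of the records in this subset?", distorting each answer by at most $\tau$. Dinur and Nissim [4] showed that if $\tau\in o(\sqrt n)$, an adversary can recover almost all of a binary database. The adversary asks random queries and outputs any database that fits the replies. Merener [15] extended this attack to real-valued records and to several measures of error, and suggested studying records with many attributes.

For such records it is natural to measure the data, the perturbation and the adversary's error in one norm on $\mathbb R^m$. A general norm couples the attributes, so the problem does not split into columns. We ask whether the adversary's coins then matter. With one attribute they do not, since Dwork and Yekhanin [6] tolerate the same perturbation with $O(n)$ fixed queries.

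We show that with many attributes the coins save exponentially many queries, even for norms that are almost as uniformly convex as the Euclidean one. We also determine the trade-off between queries and error for deterministic adversaries, up to an absolute constant in the exponent.

### 1.1 Related work

The attack of [4] was made more efficient and more robust in [5, 6], and was extended to other kinds of statistics in [10]. Filmus, Moran and Nesterova [7] determine the optimal error for recovering a Euclidean point from adaptive linear queries. In these works the answers are scalars. The argument of [15] applies a Disqualifying Lemma to every point of a grid. It carries over to $m$ attributes at a cost of about $nm$ queries (Remark 3), whereas our upper bounds do not depend on $m$.

Geometrically, the deterministic problem asks how many sign vectors are needed in the cotype 2 inequality. The closest works we know are by Geiss and Junge [8], on type and cotype for orthonormal systems over few atoms, and by Pass and Spektor [16], on Khintchine inequalities under limited independence. We know of no earlier determination of this number in terms of the convexity constant.

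Several of our tools are borrowed. Iterating cotype over blocks is the classical submultiplicativity argument [14]. We use Lions–Peetre interpolation [2], and the use of interpolation to control uniform convexity is well known [3]. Shalev-Shwartz, Shamir, Srebro and Sridharan [17] discovered that regularization can succeed in convex learning when uniform convergence fails. Kur and Bizeul [11] study minimum-norm interpolation of scalar observations under 2-uniform convexity. Our analysis of the minimum-norm solution uses an approximate dual certificate, an idea from [9].

### 1.2 This work

We consider 2-uniformly convex norms with a fixed constant $K>1$. The Euclidean norm has $K=1$. Records lie in the unit ball and their errors are combined in $\ell_2$, so guessing zero for every record has error at most $\sqrt n$. There are three results.

**Randomized adversaries.** For every such norm, in every dimension, $O(n)$ non-adaptive random queries defeat perturbation $o(\sqrt n)$, with failure probability at most $2^{-n}$. The attack solves a bounded number of convex programs.

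**Deterministic adversaries.** This is the main result. Let $n=k^L$, with integers $k\ge10^5K^2$ and $L\ge1$. Then

$$2^{kL}\text{ queries achieve error at most }4K^L\tau\text{ for every such norm,}$$

$$2^{kL/5000}\text{ queries leave error at least }\min(K^L\tau,\sqrt n)\text{ for some such norm.}$$

The lower bound allows adaptive queries and unlimited computation. The norm is fixed in advance and known to the adversary, and its dimension is $\mathrm{poly}(n)$ times the number of queries. In particular, polynomially many deterministic queries suffice if and only if $\tau\le n^{1/2-\Omega(1)}$.

**The original attack.** An adversary who asks random queries and accepts an arbitrary consistent database can fail even with $\exp(n^{1/4})$ queries. This happens already at perturbation $n^{1/2-\delta}$, where polynomially many explicit queries succeed.

### 1.3 Organization of the paper

Section 2 sets up the model. Section 3 describes the norms and the attacks. Section 4 proves the results, using one lemma on the construction of norms that is proved in the Appendix (Section 6). Section 5 discusses their scope.

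## 2 Preliminaries

**Notation.** Throughout, $X$ is a real normed space of finite dimension $m$, and $X^*$ is its dual. Euclidean norms are written $|\cdot|$, and $1_q$ is the indicator vector of $q\subseteq[n]=\{1,\dots,n\}$. For a tuple $x$ of vectors in $X$ or in $X^*$, and a real vector $s$ of the same length, put

$$\|x\|_2=\Big(\sum_i\|x_i\|^2\Big)^{1/2},\qquad x(s)=\sum_i s_ix_i .$$

A real matrix $S$ with rows $s_j$ acts on tuples by $Sx=(x(s_j))_j$.

The following definitions adapt those of [4, 15].

**Definition 1.** A *database* is an element $d$ of $D^n=\{d\in X^n:\|d_i\|\le1\text{ for all }i\}$. The *error* of a guess $c\in X^n$ is $\|c-d\|_2$. The diameter of $D^n$ is $\Delta=2\sqrt n$.

**Definition 2.** A *sanitizer with perturbation* $\tau>0$ for $d$ is a function $A_d$ from subsets of $[n]$ to $X$ such that $\|A_d(q)-d(1_q)\|\le\tau$ for every $q$. A database $c$ is *consistent* with a list of queries if $\|A_d(q)-c(1_q)\|\le\tau$ for each $q$ in the list.

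**Definition 3.** An *adversary* knows $X$, $n$ and $\tau$, queries $A_d$, possibly adaptively, and outputs a guess. It achieves an *$\epsilon$-breach* if, for every $d$ and every sanitizer with perturbation $\tau$, its error is less than $\epsilon\Delta$ with probability at least $1-2^{-n}$ over its coins. It is *deterministic* if it uses no coins.

## 3 Specifying the norm and the attacks

### 3.1 A property of the norm

We say that $X$ has *convexity constant at most $K$* if, for all $x,h\in X$,

$$\frac{\|x+h\|^2+\|x-h\|^2}{2}\ \ge\ \|x\|^2+K^{-2}\|h\|^2. \tag{3.1}$$

For $1<p\le2$, the $\ell_p$ norms and the Schatten $p$-norms satisfy (3.1) with $K=(p-1)^{-1/2}$ in every dimension [1]. By the duality lemma of Ball, Carlen and Lieb [1], (3.1) is equivalent to

$$\frac{\|y+h\|^2+\|y-h\|^2}{2}\ \le\ \|y\|^2+K^{2}\|h\|^2\qquad\text{for all }y,h\in X^*. \tag{3.2}$$

Let $s$ be a uniformly random sign vector. Adding one term at a time gives the cotype and type inequalities

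$$E\|x(s)\|^2\ge K^{-2}\|x\|_2^2,\qquad E\|y(s)\|^2\le K^2\|y\|_2^2 \tag{3.3}$$

for tuples $x$ in $X$ and $y$ in $X^*$.

### 3.2 Three algorithms

To *ask a sign vector* $s\in\{\pm1\}^n$ means to query $\{i:s_i=1\}$ and its complement. If $c$ is consistent with both queries, then

$$\|(c-d)(s)\|\le4\tau. \tag{3.4}$$

The first algorithm is the attack of [4, 15], read in $X$.

**Algorithm $M$; parameter $t$.**

1. Query $t$ independent, uniformly random subsets.
2. Output any consistent $c\in D^n$.

The second specifies which consistent database to take.

**Algorithm $M_{\rm near}$; parameters $t,r$.**

1. Ask $r$ batches of $t$ sign vectors, all independent and uniformly random.
2. Put $c^0=0$. For $j=1,\dots,r$, let $c^j$ minimize $\|c-c^{j-1}\|_2$ among the $c\in D^n$ consistent with batch $j$.
3. Output $c^r$.

The third is deterministic.

**Algorithm $M_{\rm prod}$; integer parameters $k,L$ with $k^L\ge n$.**

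1. Identify $[n]$ with a subset of $[k]^L$. Ask all sign vectors of the form $s_i=\sigma^1_{i_1}\cdots\sigma^L_{i_L}$, where $\sigma^1,\dots,\sigma^L\in\{\pm1\}^k$.
2. Output any consistent $c\in D^n$.

All these programs are feasible, because $d$ is consistent.

## 4 Results

We begin with the randomized attack. In place of a union bound over all candidate databases, it needs an estimate for a single tuple of functionals.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Assume (3.1), fix $y\in(X^*)^n$, and let $S$ be a uniformly random $t\times n$ sign matrix with $t\ge n$. With probability at least $1-4^{-n}$,*

$$\|Sy\|_2\le C_1K\sqrt t\,\|y\|_2\qquad\text{and}\qquad \|t^{-1}S^TSy-y\|_2\le C_1K^2\sqrt{n/t}\,\|y\|_2 .$$

*Proof.* Talagrand's concentration inequality [13, Corollary 4.10] implies that a nonnegative, convex, $\sigma$-Lipschitz function $f$ of independent random signs satisfies $(Ef^n)^{1/n}\le Ef+O(\sigma\sqrt n)$.

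Let $z$ be a fixed tuple in $X^*$, and let $U$ be a random sign matrix with $\ell\ge n$ rows. The function $U\mapsto\|Uz\|_2$ is convex. By Cauchy–Schwarz it is $\|z\|_2$-Lipschitz for the Frobenius norm, and by (3.3) its mean is at most $K\sqrt\ell\,\|z\|_2$. Hence, for an absolute $C_0\ge1$,

$$(E\|Uz\|_2^n)^{1/n}\le C_0K\sqrt\ell\,\|z\|_2. \tag{4.1}$$

Next we decouple. Let $\Pi$ be an $n\times n$ diagonal matrix whose diagonal entries are independent fair bits. Since $S^TS-tI$ has zero diagonal,

$$S^TS-tI=4E_\Pi\big[\Pi S^TS(I-\Pi)\big].$$

For fixed $\Pi$, the matrices $S\Pi$ and $S(I-\Pi)$ are independent. So the matrix in brackets has the law of $\Pi S'^TS(I-\Pi)$, where $S'$ is an independent copy of $S$. Both $\Pi$ and $I-\Pi$ are contractions for $\|\cdot\|_2$. Minkowski's inequality and two applications of (4.1) now give

$$(E\|S^TSy-ty\|_2^n)^{1/n}\le4C_0^2K^2\sqrt{nt}\,\|y\|_2 .$$

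A random variable exceeds eight times its $L_n$ norm with probability at most $8^{-n}$. Apply this to the last bound and to (4.1) with $U=S$ and $z=y$. The lemma follows with $C_1=32C_0^2$. □

**Theorem 5.** *There is an absolute constant $C$ with the following property. Assume (3.1), and let $t\ge CK^8n$. For every database and every sanitizer with perturbation $\tau$, Algorithm $M_{\rm near}$ makes $2rt$ queries and, with probability at least $1-r4^{-n}$, has error at most*

$$\max\big(2^{-r}\sqrt n,\ CK^3\tau\big).$$

*Proof.* Fix $j$ and condition on the earlier batches. This determines $z=d-c^{j-1}$. Put

$$\rho=\|z\|_2,\qquad x=d-c^j,\qquad e=\|x\|_2 .$$

Before drawing batch $j$, choose $y\in(X^*)^n$ with $\|y\|_2=\rho$ and $\langle y,z\rangle=\rho^2$.

Since $d$ is feasible, $\|z-x\|_2=\|c^j-c^{j-1}\|_2\le\rho$. Summing (3.1) over the records therefore gives

$$\|z-x/2\|_2^2+\frac{e^2}{4K^2}\le\rho^2 .$$

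On the other hand, $\|z-x/2\|_2^2\ge2\langle y,z-x/2\rangle-\rho^2=\rho^2-\langle y,x\rangle$. Thus $e^2\le4K^2\langle y,x\rangle$.

Let $S$ be the matrix of batch $j$. By (3.4), $\|Sx\|_2\le4\tau\sqrt t$. Write

$$\langle y,x\rangle=\langle y-t^{-1}S^TSy,\,x\rangle+t^{-1}\langle Sy,Sx\rangle .$$

On the event of Lemma 4 we obtain

$$e^2\le4C_1K^4\sqrt{n/t}\;\rho e+16C_1K^3\rho\tau. \tag{4.2}$$

Take $C=256C_1^2$, so that the first term is at most $\rho e/4$. If $e>\rho/2$, then (4.2) gives $e^2<e^2/2+32C_1K^3e\tau$, and hence $e<64C_1K^3\tau$. In either case $e\le\max(\rho/2,\,CK^3\tau)$.

The initial error is at most $\sqrt n$. Induction and a union bound over the $r$ batches finish the proof. □

**Remark 1.** Each round is a convex program in $nm$ variables. It is enough to solve it with $2\tau$ in place of $\tau$ and with additive error $\tau^2$ in the squared objective, since this changes only $C$. Given an oracle for the norm and the usual bounds on its unit ball, the ellipsoid method does so in polynomial time.

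**Remark 2.** In the first round $y$ depends only on $d$. So (4.2) holds there even if the curator sees all the queries before replying. For $\tau\in o(\sqrt n)$ and large $n$, one round with $t\in O(K^8n/\epsilon^2)$ gives an $\epsilon$-breach against such a curator. The attack needs only that the database is fixed before the coins are tossed.

We turn to deterministic adversaries.

**Theorem 6.** *Assume (3.1). Algorithm $M_{\rm prod}$ makes at most $2^{kL}$ queries and has error at most $4K^L\tau$.*

*Proof.* There are at most $2^{kL}$ product sign vectors. They form a set closed under negation, which gives the number of queries.

Extend $x=c-d$ by zeros to $[k]^L$, and take $\sigma^1,\dots,\sigma^L$ independent and uniformly random. Applying (3.3) to each $\sigma^j$ in turn gives $E\|x(s)\|^2\ge K^{-2L}\|x\|_2^2$. By (3.4), the left side is at most $16\tau^2$. □

To show that no choice of queries does substantially better, we need norms in which prescribed vectors are short. The next lemma, proved in the Appendix, supplies them. It puts no bound on the total number of prescribed vectors, so one norm can defeat all lists of queries at once.

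**Lemma 7.** *Let $V$ be a finite subset of a Euclidean space $H$. Let $p\ge8$, $0<a\le1$ and $1<K<6\sqrt p$, and define $\theta\in(0,1)$ by $(6\sqrt p)^\theta=K$. For $\phi\in H$ put*

$$\nu(\phi)=\#\{v\in V:|\langle\phi,v\rangle|>a\}.$$

*Suppose that $\nu(\phi)\le a^{-p}$ whenever $|\phi|\le1$. Then $H$ has a norm with convexity constant at most $K$, invariant under all orthogonal maps that permute $V$, such that:*

*(a) $\|v\|\le2^\theta|v|^{1-\theta}$ for every $v\in V$.*

*(b) If $|x|=1$, $|\langle x,v\rangle|\le1$ for all $v\in V$, and $\nu(x)\le T$ with $T\ge1$, then $\|x\|\ge(2T^{1/p})^{-\theta}$.*

*(c) If $|x|=1$ and $\nu(x)=0$, then $\|x\|=1$.*

We will check its hypothesis with two standard facts about nearly orthogonal vectors.

**Lemma 8.** *(a) Let $W$ be a finite set of Euclidean vectors with $|w|^2\le B$, and with $|\langle w,w'\rangle|\le a^2/2$ for distinct $w,w'\in W$. If $|\phi|\le1$, then at most $2B/a^2$ members of $W$ satisfy $|\langle\phi,w\rangle|>a$.*

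*(b) To each list $Q$ of $t$ subsets of $[n]$ one can assign a unit vector $u_Q\in\mathbb R^{12n^7t}$ so that $|\langle u_Q,u_{Q'}\rangle|\le1/(2n^3)$ whenever $Q\ne Q'$.*

*Proof.* (a) Suppose there are $R$ such members. Add them with the signs of $\langle\phi,w\rangle$ and pair the sum with $\phi$. This gives $R^2a^2\le RB+R^2a^2/2$.

(b) Take independent normalized random sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-3nt/2}$. There are fewer than $4^{nt}/2$ pairs, and $4<e^{3/2}$. □

In the next two proofs, $H=\mathbb R^n\otimes\mathbb R^{12n^7t}$, the $u_Q$ come from Lemma 8(b), and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

**Theorem 9.** *Let $K>1$ and $L\ge1$ be real numbers. Suppose that $k=n^{1/L}\ge10^5K^2$, and let $t\le2^{kL/5000}$ be a positive integer. There is a space $X$ of dimension $12n^8t$, with convexity constant at most $K$, such that for every list $Q$ of $t$ queries some database $d$ satisfies*

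$$\|d_i\|=1\ \text{ for all }i,\qquad\|d(1_q)\|\le K^{-L}\sqrt n\ \text{ for all }q\text{ in }Q. \tag{4.3}$$

*Consequently, for every $\tau>0$, every deterministic adversary for $X$ that makes at most $t$ queries has worst-case error at least $\min(K^L\tau,\sqrt n)$.*

*Proof.* Put $p=k/2304$, $a=1/n$ and $T=nt$. Then $p\ge8$ and $6\sqrt p=\sqrt k/8>K$. Since $k\ge10^5$, we have $k\le2^{p/2}$. So both $n$ and $t$ are at most $2^{pL/2}$, and

$$T^{1/p}\le2^L\le\sqrt n. \tag{4.4}$$

For each list $Q$, let $V_Q$ consist of the vectors $1_q\otimes u_Q$, where $q$ ranges over the cyclic shifts of the entries of $Q$. Thus $\#V_Q\le T$. Let $V=\bigcup_QV_Q$.

Members of $V$ have squared length at most $n$. Members belonging to different lists have inner product at most $1/(2n^2)=a^2/2$ in absolute value. Given $|\phi|\le1$, select one vector with $|\langle\phi,v\rangle|>a$ from each $V_Q$ that contains one. By Lemma 8(a), at most $2n^3$ vectors are selected. Hence, by (4.4),

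$$\nu(\phi)\le2n^3T\le n^4n^{p/2}\le n^p=a^{-p}.$$

Let $X$ be $H$ with the norm from Lemma 7.

Fix $Q$ and put $x_i=e_i\otimes u_Q$. The cyclic shift of $\mathbb R^n$ induces an orthogonal map that permutes $V$, so all the $x_i$ have the same norm. Also, $|\langle x_i,v\rangle|$ is at most $1$ on $V_Q$ and at most $1/(2n^3)\le a$ on the rest of $V$. Lemma 7(b) gives $\|x_i\|\ge(2T^{1/p})^{-\theta}$.

Let $d_i=x_i/\|x_1\|$. For $q$ in $Q$, Lemma 7(a) and (4.4) give

$$\|d(1_q)\|\le(2T^{1/p})^\theta\,2^\theta n^{(1-\theta)/2}
=\sqrt n\Big(\frac{4T^{1/p}}{\sqrt n}\Big)^\theta
\le\sqrt n\Big(\frac8{\sqrt k}\Big)^{L\theta}=K^{-L}\sqrt n .$$

This proves (4.3).

Now run a deterministic adversary, replying $0$ to every query. Let $Q$ be the list it asks, padded to length $t$, and let $c$ be its output. Take $d$ from (4.3) and put $\eta=\min(1,K^L\tau/\sqrt n)$.

For each of the databases $\eta d$ and $-\eta d$, define a sanitizer that replies $0$ on $Q$ and tells the truth elsewhere. Both sanitizers have perturbation $\tau$, and both make the adversary output $c$. The two databases are $2\eta\sqrt n$ apart, so $c$ has error at least $\eta\sqrt n$ for one of them. □

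At $\tau=K^{-L}\sqrt n$, these adversaries therefore do no better in the worst case than one that asks nothing. For the random queries of Algorithm $M$, the obstruction persists for many more queries.

**Theorem 10.** *For every $K>1$ there is $\delta>0$ such that the following holds for all large $n$ and all $1\le t\le\exp(n^{1/4})$. There is a space $X$ of dimension $12n^8t$, with convexity constant at most $K$, in which $t$ independent uniformly random queries admit, with probability at least $1-\exp(-n^{1/4})$, a database $c$ with*

$$\|c_i\|=1\ \text{ for all }i,\qquad\|c(1_q)\|\le n^{1/2-\delta}\ \text{ for every query }q\text{ asked.}$$

*Thus, for $\tau=n^{1/2-\delta}$, $d=0$ and truthful replies, Algorithm $M$ may output a guess with error $\sqrt n$.*

*Proof.* We may assume $K\le2$. For $Q=(q_1,\dots,q_t)$, let $s_0=1_{[n]}$ and $s_j=2\cdot1_{q_j}-s_0$. Call $Q$ *spread* if $|\langle s_j,s_l\rangle|\le n^{2/3}/2$ for $0\le j<l\le t$. By Hoeffding's inequality, a random list fails to be spread with probability at most $(t+1)^2\exp(-n^{1/3}/8)$. For large $n$ this is at most $\exp(-n^{1/4})$.

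Take $p=8$ and $a=n^{-1/15}$. Let $V$ consist of the vectors $n^{-2/5}s_j\otimes u_Q$, for all spread $Q$ and $0\le j\le t$. Their squared lengths are $n^{1/5}$, and their pairwise inner products are at most $a^2/2$ in absolute value. For $|\phi|\le1$ and large $n$, Lemma 8(a) gives $\nu(\phi)\le2n^{1/3}\le a^{-8}$. Let $X$ be $H$ with the norm from Lemma 7.

For spread $Q$, put $c_i=e_i\otimes u_Q$. On $V$ we have $|\langle c_i,v\rangle|\le n^{-2/5}\le a$, so $\|c_i\|=1$ by Lemma 7(c). By Lemma 7(a), for large $n$,

$$\|c(s_j)\|\le n^{2/5}\,2^\theta n^{(1-\theta)/10}=2^\theta n^{1/2-\theta/10}\le n^{1/2-\theta/20}.$$

Since $1_{q_j}=(s_0+s_j)/2$, we can take $\delta=\theta/20$. □

We can now compare the two kinds of adversary. Fix $K$, $\epsilon$ and a function $\tau(n)$. Say that $t(n)$ queries *suffice* if, for all large $n$ and every $X$ satisfying (3.1), some adversary achieves an $\epsilon$-breach with at most $t(n)$ queries.

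**Theorem 11.** *Fix $K>1$ and $0<\epsilon\le1/2$.*

*(a) There is $\gamma>0$ such that $O(n)$ randomized queries suffice whenever $\tau\le\gamma\sqrt n$. At $\tau=\gamma\sqrt n$, deterministic adversaries need $2^{n^{\Omega(1)}}$ queries.*

*(b) Let $\tau=n^{1/2-\delta}$, where $\delta>0$ is fixed and $k=K^{1/\delta}\ge10^5K^2$. The least number of deterministic queries that suffices is $n^{\Theta(k/\log k)}$, with absolute implied constants.*

*(c) Polynomially many deterministic queries suffice if and only if $\tau\in O(n^{1/2-\delta})$ for some $\delta>0$.*

*Proof.* Note that $\epsilon\Delta\le\sqrt n$, so an error of $\sqrt n$ rules out an $\epsilon$-breach.

(a) Use Theorem 5 with $r=\lceil\log_2(1/\epsilon)\rceil$ and $\gamma=\epsilon/(CK^3)$. For the lower bound, use Theorem 9 with the constant $L=\log_K(1/\gamma)$.

(b) With $L=\log_kn$ we have $K^L\tau=\sqrt n$. Theorem 9 shows that $n^{k/(5000\log_2k)}$ queries do not suffice.

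For the upper bound, run $M_{\rm prod}$ with parameters $k'=\lfloor k\rfloor+1$ and $\lceil\log_{k'}n\rceil$. It makes at most $2^{k'}n^{k'/\log_2k'}$ queries. Its error is at most $4Kn^{\log_{k'}K}\tau$, which is $o(\sqrt n)$ because $\log_{k'}K<\delta$.

(c) Sufficiency follows from (b) after decreasing $\delta$. Conversely, suppose that $n^b$ queries suffice. Choose $\delta$ so small that the lower bound in (b) exceeds $n^b$. Then $\tau(n)<n^{1/2-\delta}$ for all large $n$. □

**Remark 3.** The dimension in Theorem 9 is optimal up to a factor polynomial in $n$. Indeed, the grid argument of [4, 15] shows that any $m$-dimensional $X$ satisfying (3.1) admits $O(nm\log(2Kn))$ fixed queries that give error at most $16K\tau$.

To see this, let $\|x\|_2=1$ and $Z=\|x(s)\|$. The inequality $EZ^2\le2(EZ)^2$ of [12], together with (3.3) and the Paley–Zygmund inequality, gives $P[Z\ge1/(3K)]\ge1/8$. The unit sphere of $X^n$ has a net of mesh $1/(12K\sqrt n)$ with at most $(25K\sqrt n)^{nm}$ points. By a union bound, some list of $\lceil8nm\ln(25K\sqrt n)\rceil$ sign vectors contains, for each net point, an $s$ with $Z\ge1/(3K)$. Then $\max_j\|x(s_j)\|\ge\|x\|_2/(4K)$ for all $x\in X^n$, and (3.4) gives the claim.

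## 5 Concluding remarks

**What the lower bounds measure.** Theorems 9 and 10 count queries. By Remark 3, a superpolynomial deterministic lower bound requires superpolynomially many attributes. So these theorems do not give superpolynomial time bounds in terms of the size $nm$ of the database.

**Sample spaces for cotype.** Suppose that a set $\Sigma\subseteq\{\pm1\}^n$ satisfies

$$\|x\|_2\le B\max_{s\in\Sigma}\|x(s)\|$$

for all $n$-tuples $x$ in all spaces with convexity constant at most $K$. Let $n=k^L$, with $k,L$ integers and $k\ge10^5K^2$. Product signs achieve $B=K^L$ with $\#\Sigma\le2^{kL}$. By (4.3), $B<K^L/2$ forces $\#\Sigma>2^{kL/5000-1}$. In particular, no sample space of size $2^{n^{o(1)}}$ preserves the cotype 2 inequality with a bounded constant on this class.

**Cotype alone.** Theorem 6 uses only the first inequality in (3.3), and the spaces of Theorem 9 satisfy that inequality. So the deterministic trade-off is the same for the larger class of spaces with cotype 2 constant at most $K$. Theorem 5 uses uniform convexity, and we do not know whether it extends to that class.

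## 6 Appendix

We prove Lemma 7 by constructing the dual norm. We first build a norm $F$ that satisfies (3.2) with constant $\Lambda=6\sqrt p$. We then interpolate it with the Euclidean norm to lower the constant to $\Lambda^\theta=K$.

*Proof of Lemma 7.*

**Step 1: a norm that ignores small correlations.** For $\phi\in H$ and $v\in V$, put $\phi_v=\max(|\langle\phi,v\rangle|-a,\,0)$. Define

$$G(\phi)=|\phi|^2+\sum_{v\in V}\phi_v^p .$$

This function is even, convex and $C^2$, and $G(0)=0$. Let $F$ be the norm with unit ball $\{G\le1\}$. On that ball, $|\phi|\le1$ and $|\langle\phi,v\rangle|\le1+a\le2$. Therefore

$$|\phi|\le F(\phi),\qquad|\langle\phi,v\rangle|\le2F(\phi)\quad(v\in V). \tag{6.1}$$

If $x$ is as in (b), then $G(x/(2T^{1/p}))\le1/4+2^{-p}\le1$, so $F(x)\le2T^{1/p}$. If $x$ is as in (c), then $G(x)=1$, so $F(x)=1$.

**Step 2: smoothness of $F$.** Let $F(\phi)=1$ and $g=\sum_v\phi_v^p$, so that $|\phi|^2+g=1$. Then

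$$G'(\phi)\phi=2|\phi|^2+p\sum_v\phi_v^{p-1}|\langle\phi,v\rangle|\ \ge\ 2|\phi|^2+pg\ \ge\ \max(2,pg). \tag{6.2}$$

The set $W=\{v:\phi_v>0\}$ has at most $a^{-p}$ elements, by hypothesis. If $F(h)\le1$, then $|\langle h,v\rangle|\le h_v+a$ and Minkowski's inequality give

$$\Big(\sum_{v\in W}|\langle h,v\rangle|^p\Big)^{1/p}\le\Big(\sum_vh_v^p\Big)^{1/p}+a(\#W)^{1/p}\le2 .$$

By Hölder's inequality,

$$G''(\phi)[h,h]=2|h|^2+p(p-1)\sum_{v\in W}\phi_v^{p-2}\langle h,v\rangle^2\le2+4p^2g^{1-2/p}.$$

Since $p^{2/p}\le2$, we have $g^{1-2/p}\le2\max(g,1/p)$. The right side above is thus at most $2+8p\max(pg,1)$. By (6.2) and homogeneity in $h$,

$$\frac{G''(\phi)[h,h]}{G'(\phi)\phi}\le(1+8p)F(h)^2\qquad\text{for all }h\in H. \tag{6.3}$$

By (6.2) and the implicit function theorem, $F$ is $C^2$ away from $0$. Differentiate the identity

$$G\Big(\frac{\phi+\lambda h}{F(\phi+\lambda h)}\Big)=1$$

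at $\lambda=0$, and put $\tilde h=h-(F'(\phi)h)\phi$. The first derivative gives $G'(\phi)\tilde h=0$. The second then gives

$$F''(\phi)[h,h]=\frac{G''(\phi)[\tilde h,\tilde h]}{G'(\phi)\phi}.$$

As $F$ is a norm, $|F'(\phi)h|\le F(h)$, and so $F(\tilde h)\le2F(h)$. By (6.3),

$$\tfrac12(F^2)''(\phi)[h,h]=(F'(\phi)h)^2+F''(\phi)[h,h]\le(5+32p)F(h)^2\le\Lambda^2F(h)^2 .$$

The Hessian of $F^2$ is homogeneous of degree zero, so the resulting bound holds at every $\phi\ne0$. Also, $F^2$ is $C^1$ on all of $H$. Integrating along a segment gives, for all $\phi,h\in H$,

$$\frac{F(\phi+h)^2+F(\phi-h)^2}2\le F(\phi)^2+\Lambda^2F(h)^2. \tag{6.4}$$

**Step 3: interpolation.** Let $\mu$ be the measure on $(0,\infty)$ with density proportional to $\lambda^{-2\theta-1}$, normalized so that $\int\lambda^2(1+\lambda^2)^{-1}d\mu=1$. A change of variable gives, for $\alpha,\beta>0$,

$$\int\frac{d\mu(\lambda)}{\alpha^{-2}+(\lambda\beta)^{-2}}=\alpha^{2-2\theta}\beta^{2\theta}. \tag{6.5}$$

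Define

$$J_\lambda(\phi)=\min_{\phi=\phi'+\phi''}\big(|\phi'|^2+\lambda^2F(\phi'')^2\big),\qquad N(\phi)^2=\int J_\lambda(\phi)\,d\mu(\lambda).$$

Splitting $\phi\ne0$ into two multiples of itself shows that $J_\lambda(\phi)\le(|\phi|^{-2}+(\lambda F(\phi))^{-2})^{-1}$. By (6.5),

$$N(\phi)\le|\phi|^{1-\theta}F(\phi)^\theta. \tag{6.6}$$

Each $J_\lambda^{1/2}$ is a norm, so $N$ is a norm. The norm we want is its dual,

$$\|x\|=\max\{\langle\phi,x\rangle:N(\phi)\le1\}.$$

Every step of the construction is invariant under orthogonal maps that permute $V$.

Take optimal decompositions $\phi=\phi'+\phi''$ for $J_\lambda$ and $h=h'+h''$ for $J_{\Lambda\lambda}$. Apply the parallelogram law to $\phi'\pm h'$, and (6.4) to $\phi''\pm h''$. This gives

$$\frac{J_\lambda(\phi+h)+J_\lambda(\phi-h)}2\le J_\lambda(\phi)+J_{\Lambda\lambda}(h).$$

Moreover, $\int J_{\Lambda\lambda}(h)\,d\mu(\lambda)=\Lambda^{2\theta}N(h)^2=K^2N(h)^2$. So $N$ satisfies (3.2), and $\|\cdot\|$ satisfies (3.1).

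**Step 4: the three estimates.** Suppose that $x\ne0$ and $|\langle\phi,x\rangle|\le BF(\phi)$ for all $\phi$. By Cauchy–Schwarz,

$$\langle\phi,x\rangle^2\le\big(|x|^2+B^2\lambda^{-2}\big)J_\lambda(\phi).$$

Divide by the first factor and integrate, using (6.5) with $\alpha=1/|x|$ and $\beta=1/B$. We obtain

$$\|x\|\le|x|^{1-\theta}B^\theta .$$

By (6.1) we may take $B=2$ for $x\in V$, which proves (a). We may also take $B=|x|$ for any $x$, so $\|x\|\le|x|$ throughout $H$.

Finally, if $|x|=1$, then (6.6) gives

$$\|x\|\ge\frac{\langle x,x\rangle}{N(x)}\ge F(x)^{-\theta}.$$

The bounds on $F(x)$ from Step 1 now prove (b) and (c). □
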